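# Exact Sampling and Regeneration: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be a regenerative process whose iid cycles can be simulated and have finite mean length $E\tau$. Its law is known only to belong to a given class. We determine the classes on which the stationary version of $X$ can be sampled exactly. Two elements are necessary and sufficient: 1) $1/E\tau$ can be estimated to any prescribed accuracy and confidence, and 2) some strictly positive estimator has mean at most $1/E\tau$. For irreducible chains on a countable space, these reduce to continuity and a polynomial lower bound.

When the class is specified through the law of an integer cycle length, we also study the mean number of cycles used, truncated at $n$. We bound it from below for every exact sampler and every process. Whenever exact sampling is possible, one sampler meets this bound within a factor $O(\log^4 n)$ at every process whose cycle length has an exponential tail.

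## 1 Introduction

Let $X$ be obtained by joining iid cycles $\omega_1,\omega_2,\dots$ with law $P$. Each cycle is a measurable path of length $\tau\in(0,\infty)$, and $m(P)=E_P\tau<\infty$. Discrete time is included by holding each state for one unit of time. In the stationary version of $X$, the cycle in progress and its age have the joint law

$$\pi_P(f)=\frac{1}{m(P)}\,E_P\int_0^\tau f(\omega,s)\,ds. \tag{1}$$

We also write $\pi_P$ for the induced law of the state $\omega(s)$.

The simulator knows only that $P$ lies in a class $\mathcal P$. A *procedure* reads cycles one at a time, may use auxiliary randomness, and stops with an output almost surely under every $P\in\mathcal P$. It is an *exact sampler* if its output has law (1) under every $P\in\mathcal P$. We consider two conditions on the class.

**1.** For each $\varepsilon>0$ there is a procedure whose output, under every $P\in\mathcal P$, is within $\varepsilon$ of $1/m(P)$ with probability at least $1-\varepsilon$.

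**2.** There is a procedure with output $\Gamma>0$ such that $E_P\Gamma\le 1/m(P)$ for every $P\in\mathcal P$.

Asmussen, Glynn and Thorisson (1992) asked when exact samplers exist. They showed that none exists for the class of all positive recurrent chains on a countably infinite space. They constructed samplers for finite chains, Doeblin chains, bounded cycles, and processes whose stationary age can be simulated.

Blanchet and Meng (2005) showed that a known summable bound on $P(\tau>k)$ is enough, and derived such bounds from drift conditions for moments of order larger than one. They also proved that their algorithm has infinite mean running time. Flegal and Herbei (2012) implemented it. Lee, Doucet and Łatuszyński (2014) obtained a finite mean when an atom is reached in one step with a known minimal probability. Kendall (2004) and Connor and Kendall (2007) derive samplers from drift conditions by dominated coupling, which needs more than the ability to simulate cycles. All these positive results give sufficient conditions.

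This paper finds exactly what must be known, and how that knowledge determines the cost.

i) An exact sampler exists if and only if conditions 1 and 2 hold. It can then be taken to be a randomized stopping time on a single path (Theorem 3). The class and the state space are arbitrary.

ii) Consider Harris chains with a one-step minorization, identifiable regenerations and a known bound on $E\tau$. Exact sampling is possible if and only if approximate sampling is possible at every prescribed accuracy (Corollary 4).

iii) For irreducible countable chains, and for classes specified by the law of an integer cycle length, the criterion is continuity together with a polynomial lower bound (Theorems 5 and 6).

iv) For the latter classes we bound the truncated mean cost of all exact samplers from below. One sampler matches the bound up to logarithmic factors wherever $\tau$ has an exponential tail (Proposition 7 and Theorem 9).

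Item iii) is the counterpart, for stationary sampling, of the theorem of Keane and O'Brien (1994) on Bernoulli factories. Paes Leme and Schneider (2023) extended that theorem to finitely many coins. Here there are infinitely many unknown parameters, and the conditions concern just one number, although the whole stationary law is sampled. Göbel, Liu, Manurangsi and Pappik (2024) also convert approximate samplers into exact ones, on finite spaces where the relevant probabilities can be computed.

As in Keane and O'Brien's theorem, procedures are measurable rules that depend on the class. We make no claim that they are computable for an arbitrary class, and cost means the number of cycles simulated.

Section 2 proves the general criterion, Section 3 treats countable models, and Section 4 studies running times.

## 2 A Stopping Algorithm

Suppose first that a procedure returns $w\ge0$ with $E_Pw=1/m(P)$. We use the cycles of a single path alternately to run this procedure and as candidates for stopping.

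**Algorithm 1**

STEP 1 Draw $U$ uniformly on $(0,1)$. Set $S_0=0$ and $n=1$.

STEP 2 Run the procedure on the next cycles of the path, obtaining $w_n$. Call the following cycle $\omega_n$, and its length $\tau_n$.

STEP 3 If that cycle is still in progress at age $s=(S_{n-1}+1-U)/w_n$, stop there. (Take $s=\infty$ if $w_n=0$.) Otherwise set $S_n=S_{n-1}+1-w_n\tau_n$, increase $n$ by one, and go to STEP 2.

With $w$ constant, this is a balancing rule of the kind used by Liggett (2002), Holroyd and Peres (2005) and Last, Mörters and Thorisson (2014). The idea is theirs. We use two features of it: it does not involve $P$, and it tolerates random, unbounded weights.

**Proposition 1** *Algorithm 1 stops almost surely. The cycle and age at which it stops have law $\pi_P$.*

**Proof.** The pairs $(w_n,\omega_n)$ are iid, with independent components. Hence $S_n=\sum_{i\le n}(1-w_i\tau_i)$ is a random walk with mean zero and steps at most one. The algorithm stops in the first cycle $n\ge1$ for which $S_n<U$.

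Let $f\ge0$. Integrate over $U$, substituting $v=S_{n-1}+1-U$ in the $n$th term. The expected value of $f$ at stopping, on the event that stopping occurs, is

$$E\int_0^{w\tau}f(\omega,v/w)\sum_{n\ge1}\beta_n(v)\,dv,$$

where

$$\beta_n(v)=P\big(v-1<S_{n-1}<v,\ \ S_{n-1}-S_j\le v-1\text{ for }1\le j<n\big).$$

Reversing the first $n-1$ increments gives

$$\beta_n(v)=P\big(S_0,\dots,S_{n-2}\le v-1<S_{n-1}<v\big).$$

For $v>0$, the first value of the walk above $v-1$ is at most $v$. It equals $v$ with positive probability for only countably many $v$. Thus, for almost every $v>0$,

$$\sum_{n\ge1}\beta_n(v)=P\big(\sup_{j\ge0}S_j>v-1\big).$$

If the walk is not identically zero, it is unbounded above and this probability is one. Otherwise $w\tau=1$, only $v<1$ matters, and the probability is again one. The expectation is therefore $Ew\cdot E\int_0^\tau f(\omega,s)\,ds=\pi_P(f)$. Taking $f=1$ shows that stopping is certain. ■

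It remains to construct $w$. Call a function $h$ on $\mathcal P$ *estimable* if condition 1 holds with $h$ in place of $1/m$. The next proof subtracts successive approximations, as Keane and O'Brien do. The key step is to let $\Gamma$ choose the accuracy.

**Lemma 2** *Let $h:\mathcal P\to(0,\infty)$ be estimable. Suppose that a procedure returns $\Gamma>0$ with $E_P\Gamma\le h(P)$ on $\mathcal P$. Then a procedure returns $w\ge0$ with $E_Pw=h(P)$ on $\mathcal P$.*

**Proof.** Generate $\Gamma$ and put $\varepsilon=1/\lceil 4/(\Gamma\wedge1)\rceil$. On fresh cycles, estimate $h$ with accuracy $\varepsilon$ and error probability $\varepsilon$. Clip the estimate to $[0,1]$, halve it, and call the result $V$. Then $|E_P(2V\mid\Gamma)-h\wedge1|\le2\varepsilon$. Also $E_P\varepsilon\le(h\wedge1)/4$. Consequently,

$$\tfrac14(h\wedge1)\le E_PV\le\tfrac34(h\wedge1). \tag{2}$$

Put $h_1=h-E_PV$. Since $V$ is bounded, its mean is estimable by averaging, and so $h_1$ is estimable. Moreover $h_1\ge h/4\ge E_P(\Gamma/4)$. Thus $h_1$ satisfies the hypotheses of the lemma.

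Iteration gives procedures $V_1,V_2,\dots$ and positive functions $h_j=h_{j-1}-E_PV_j$, with $h_0=h$. By (2), $h_j\le h_{j-1}-(h_{j-1}\wedge1)/4$. Hence $h_j\downarrow0$ and $h=\sum_jE_PV_j$. Choose $j\ge1$ with probability $2^{-j}$ and return $w=2^jV_j$. ■

**Theorem 3** *For any class $\mathcal P$ of cycle laws with finite mean length, the following are equivalent.*

*(a) There is an exact sampler.*

*(b) There is a randomized stopping time $T$ for the path and its regeneration epochs such that, under every $P\in\mathcal P$, $T$ is finite and the cycle and age at $T$ have law $\pi_P$.*

*(c) There is a procedure giving a non-negative unbiased estimator of $1/m$.*

*(d) Conditions 1 and 2 hold.*

**Proof.** Lemma 2 shows that (d) implies (c), and Proposition 1 shows that (c) implies (b). Completing the cycle in progress turns (b) into (a).

Assume (a), and let $\tau^*$ be the length of the returned cycle. By (1), $E_P(1/\tau^*)=1/m(P)$. Hence condition 2 holds with $\Gamma=1/\tau^*$. Again by (1),

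$$\frac1{m(P)}=\frac{E_P\big(1/(1+\tau^*)\big)}{E_P\big(\tau/(1+\tau)\big)}.$$

Both expectations are of variables in $[0,1]$ that we can generate, and the denominator is positive. Form shrinking Hoeffding intervals for them, with error probabilities summing to at most $\varepsilon$. Stop when the intervals determine the ratio within $\varepsilon$. This happens almost surely, and proves condition 1. ■

We now return to the setting of Blanchet and Meng. Their first-order drift condition supplies the bound $b$ below.

**Corollary 4** *Consider a class of positive recurrent Harris chains satisfying $P(x,\cdot)\ge\lambda\nu_P(\cdot)$ for $x\in C$. Suppose that $C$ and $\lambda$ are known, that the associated regenerations can be identified, and that $E\tau\le b$ throughout the class. Then the stationary state can be sampled exactly if and only if, for each $\varepsilon>0$, some procedure samples it within total variation distance $\varepsilon$ throughout the class.*

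**Proof.** Necessity is trivial. For sufficiency, condition 2 holds with $\Gamma=1/b$. The regeneration rate is $1/m(P)=\lambda\pi_P(C)$. Averaging $\lambda1_C$ over independent approximate samples therefore gives condition 1. ■

In particular, any known bound $\|\nu_PP^n-\pi_P\|\le r(n)\to0$ yields an exact sampler in this setting, however slowly it decays and however it was proved.

Algorithm 1 is sometimes fully explicit. For an $M/G/1$ queue with known arrival rate $\alpha$ and load $\rho<1$, under any work-conserving discipline that restarts when the system empties, take $w=\alpha(1-\rho)$.

For an example with unknown $m$, let $X_{n+1}=(X_n+\xi_{n+1})^+$. Suppose that the iid increments are observed, and that all we know is $\xi\ge-a$ and $E\xi=-\delta<0$. Let $L\in[0,a]$ be minus the sum of the increments over a cycle from $0$. Wald's identity gives $EL=\delta m$. After each cycle flip a coin with probability $L/a$, and let $K$ count the cycles up to the first head. Then $w=\delta K/a$ has mean $1/m$. No moment beyond the first is used.

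## 3 Continuity Conditions

In countable models, conditions 1 and 2 can be read directly from the class. In the next theorem, a sampler may draw from any row of the transition matrix at any time.

**Theorem 5** *Let $\mathcal K$ be a class of irreducible positive recurrent transition matrices on a common countable set containing a state $0$. An exact sampler of the stationary state exists on $\mathcal K$ if and only if both of the following hold.*

*(C) The map $P\mapsto\pi_P(0)$ is continuous on $\mathcal K$ under entrywise convergence.*

*(M) For each $P\in\mathcal K$ there are $c>0$ and transitions $e_1,\dots,e_k$, possibly repeated and all of positive $P$-probability, such that*

$$\pi_Q(0)\ge c\,Q(e_1)\cdots Q(e_k)\quad\text{for all }Q\in\mathcal K. \tag{3}$$

*In that case the sampler can be a randomized stopping time on a single path.*

**Proof.** Suppose that a sampler exists. Summing over its countably many finite transcripts expresses each $\pi_Q(x)$ as a series of monomials in the entries of $Q$. The coefficients are non-negative and do not depend on $Q$. Hence both $\pi_Q(0)$ and $1-\pi_Q(0)$ are lower semicontinuous, which gives (C). Since $\pi_P(0)>0$, some term of its series is positive at $P$. This gives (M).

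Conversely, assume (C) and (M). Take the excursions from $0$ as cycles, so that $1/m(P)=\pi_P(0)$. By irreducibility and recurrence, they supply independent draws from any row. We verify conditions 1 and 2.

List all valid inequalities (3) with rational $c>0$, repeating each infinitely often. For $i=1,2,\dots$, flip a coin whose probability is the $i$th monomial. At the first head, return $\Gamma=2^{-i}c_i$. By (M) a head occurs almost surely. By (3), $E_Q\Gamma\le\sum_i2^{-i}\pi_Q(0)=\pi_Q(0)$. This is condition 2.

Fix $\varepsilon\in(0,1)$. A *box* is a nonempty set

$$\{Q\in\mathcal K:\ |Q(e)-y_e|<2\eta\text{ for }e\in A\},$$

with $A$ a finite set of transitions and $y_e,\eta$ rational. List the boxes on which $\pi_Q(0)$ varies by at most $\varepsilon$, repeating each infinitely often. For the $i$th box, estimate the entries in $A$ within $\eta/2$, with total error probability at most $\varepsilon2^{-i}$. If all estimates are within $\eta$ of the $y_e$, stop and return a value taken by $\pi_Q(0)$ on that box.

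By (C), the true matrix is within $\eta/2$ of the centre of some listed box. Each test of that box succeeds with probability at least $1/2$, so the procedure stops. Unless an estimation error occurs, the accepted box contains the true matrix. This is condition 1, and Theorem 3 completes the proof. ■

The existence result of Asmussen et al for finite chains follows at once. Condition (C) is clear. For (M), multiply the probabilities of one path to $0$ from each state, and take $c$ to be the reciprocal of the number of states. The next two examples show that neither condition can be dropped.

First, take all reflected simple random walks with upward probability $p\in(0,1/2)$. Here $\pi_p(0)=(1-2p)/(1-p)$ is continuous, and sequential estimation of $p$ gives approximate samplers of every accuracy. But (M) fails as $p\uparrow1/2$, so there is no exact sampler.

Second, take all irreducible reflected walks with integer increments $\xi\ge-1$ and $E\xi\le-\delta$, where $\delta\in(0,1)$. Here $\pi(0)=-E\xi/P(\xi=-1)\ge\delta$, so (M) holds. Rare large jumps can change $E\xi$ while barely changing the matrix, so (C) fails. Thus a first-order drift *inequality* does not permit exact sampling. We saw in Section 2 that the *identity* $E\xi=-\delta$ does.

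Now suppose that the prior information concerns only the cycle length, as in the algorithm of Blanchet and Meng. Let $\mathcal F$ be a class of laws on $\{1,2,\dots\}$ with finite means. Let $\mathcal P(\mathcal F)$ consist of all discrete-time cycle laws, on a fixed uncountable Polish state space, whose length has law in $\mathcal F$.

**Theorem 6** *An exact sampler exists on $\mathcal P(\mathcal F)$ if and only if both of the following hold.*

*(C′) The mean $m$ is continuous on $\mathcal F$ under pointwise convergence.*

*(M′) For each $F\in\mathcal F$ there are $c>0$ and $t_1,\dots,t_k$ in the support of $F$ such that $1/m(G)\ge c\,G(t_1)\cdots G(t_k)$ for all $G\in\mathcal F$.*

**Proof.** For necessity, restrict the sampler to cycles that spend their first step in one fixed state and all later steps in another. The first state has stationary probability $1/m$, and a transcript is a finite list of lengths. The first paragraph of the preceding proof applies. For sufficiency, repeat the rest of that proof with the probabilities $G(t)$ in place of the entries $Q(e)$. ■

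A common summable tail bound makes $m$ bounded and continuous, so this contains the existence theorem of Blanchet and Meng.

## 4 Running Time

We continue with $\mathcal P(\mathcal F)$. Let $N$ be the number of cycles used by a sampler. Its mean is typically infinite, so we study $E(N\wedge n)$. By Wald's identity, counting transitions instead changes this quantity by at most a factor $m$.

For a length law $G$, let $\ell_G$ be the non-increasing function such that $\ell_G(V)$ has law $G$ when $V$ is uniform on $(0,1)$. We call $V$ the *rank* of the cycle; ties in length are broken at random. Put

$$\Psi_G(v)=\frac1{m(G)}\int_0^v\ell_G(x)\,dx.$$

This is the proportion of time spent in the longest fraction $v$ of the cycles. With $H(F,G)^2=\sum_t\big(\sqrt{F(t)}-\sqrt{G(t)}\big)^2$, define

$$M_F(n)=\sup\big\{k\,\Psi_G(1/k):\ k\in\{1,\dots,n\},\ G\in\mathcal F,\ H(F,G)^2\le1/k\big\}. \tag{4}$$

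Thus $M_F$ measures how much time can hide in rare cycles, under laws that the class allows and that are hard to distinguish from $F$. Note that $1\le M_F(n)\le n$. Hellinger moduli of this type are familiar in estimation theory; see Donoho and Liu (1991).

**Proposition 7** *Every exact sampler of the stationary state on $\mathcal P(\mathcal F)$ satisfies*

$$E_P(N\wedge n)\ge M_F(n)/64$$

*for every $n$ and every $P$ with length law $F\in\mathcal F$.*

**Proof.** Take $k$ and $G$ as in (4), and a state $z$ with $\pi_P(\{z\})=0$. Construct a cycle law $Q$ as follows. Draw the length from $G$. Draw the path from the conditional law under $P$ given that length, choosing arbitrarily where this is undefined. If the rank is at most $1/k$, replace every state by $z$. Then $Q\in\mathcal P(\mathcal F)$, and

$$\pi_Q(\{z\})\ge\Psi_G(1/k),\qquad H(P,Q)^2\le(1+\sqrt2)^2/k\le6/k.$$

Let $D$ be the Hellinger distance between the laws under $P$ and $Q$ of the transcript up to $N\wedge k$, including the auxiliary randomness. For any event $A$ determined by this transcript,

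$$\sqrt{Q(A)}\le\sqrt{P(A)}+D. \tag{5}$$

Let $\alpha_j$ be the integral over $\{N>j\}$ of the geometric mean of the two transcript laws after $j$ cycles. Reading one more cycle on that event reduces their affinity by $\alpha_jH(P,Q)^2/2$. Hence $D^2=H(P,Q)^2\sum_{j<k}\alpha_j$. By Cauchy–Schwarz and (5),

$$\alpha_j\le\sqrt{P(N>j)\,Q(N>j)}\le P(N>j)+D\sqrt{P(N>j)}.$$

Put $t=E_P(N\wedge k)/k$. Summing gives $D^2\le6(t+D\sqrt t)$, and so $D\le7\sqrt t$.

Let $A$ be the event that $N>k$, or that $N\le k$ and the output is $z$. Then $P(A)\le t$ and $Q(A)\ge\Psi_G(1/k)$. Now (5) gives $\Psi_G(1/k)\le64t$, which proves the claim. ■

If $F$ has unbounded support, then $n\Psi_F(1/n)\to\infty$, and so $E_PN=\infty$. The infinite mean found by Blanchet and Meng is therefore unavoidable when only information on lengths is used. The Doeblin case escapes this because more is known there than the law of $\tau$.

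For the upper bound we need a distance that is easier to estimate. Put

$$d(F,G)=\sup_I\big|\sqrt{F(I)}-\sqrt{G(I)}\big|,$$

where $I$ ranges over intervals, bounded or not. Define $M_F^*(n)$ by (4) with $d$ in place of $H$. Since $d\le H$, we have $M_F\le M_F^*$.

The relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1) gives, for the empirical law $\hat F$ of $r$ observations,

$$P\big(d(F,\hat F)>\eta\big)\le8(2r+1)^2e^{-r\eta^2/4}. \tag{6}$$

Blanchet and Meng use acceptance/rejection with a proposal fixed in advance. We let the data generate the proposal, and never compute its probabilities. Call $\lceil\log_2\tau\rceil$ the *level* of a cycle.

**Algorithm 2 (proposal)**

STEP 1 Draw $R$ with $P(R=r)=2^{-r-1}$, $r\ge0$.

STEP 2 For $i=1,2,\dots$, draw $400\,i\,2^i$ fresh cycles, with empirical length law $\hat F_i$. Put

$$B_i=\{G\in\mathcal F:\ d(G,\hat F_i)\le2^{-i/2}/2\}.$$

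Stop at the first $i$ for which $B_i$ is nonempty, $\sup_{B_i}m\le2\inf_{B_i}m$, and $\Psi_G(2^{-i})\le2^{-R-1}$ for all $G\in B_i$. Set $k=2^i$ and $u=2^{-R}\sup_{B_i}m$.

STEP 3 Draw $k$ fresh cycles and order them by decreasing length, breaking ties at random. Starting from $0$, give them consecutive intervals of lengths $\tau/(4ku)$. Draw a uniform point of $(0,1)$. Return the level $J$ of the cycle whose interval contains it. If there is none, report failure.

Write $q_j=P(J=j)$, and let $p_j$ be the probability that an ordinary cycle has level $j$. Below, $m=m(F)$, and $C_F$ denotes constants depending only on $F$ and $\mathcal F$.

**Lemma 8** *Assume (C′), and let $F\in\mathcal F$. The number $N_0$ of cycles used by Algorithm 2 is finite almost surely. For $n\ge2$ and $j_0=\lceil\log_2(mM_F(n))\rceil$,*

$$q_j\ge\frac{2^jp_j}{128\,m}\quad\text{for all }j\ge0, \tag{7}$$

$$E(N_0\wedge n)\le C_FM_F^*(n)\log^2n, \tag{8}$$

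$$nP(J>j_0)\le C_FM_F(n)\log n. \tag{9}$$

**Proof.** Imagine all the samples of STEP 2 drawn in advance, independently of $R$. By (6), $P(F\notin B_i)\le2^{-i-1}$. When $F\in B_i$, every $G\in B_i$ satisfies $d(F,G)^2\le2^{-i}$. By (C′), the requirement on the means is then met for all $i$ beyond an index depending on $F$. Also, for every $L$,

$$\Psi_G(2^{-i})\le L2^{-i}+m(G)-E_G(\tau\wedge L).$$

As $i\to\infty$, the right side tends to $E_F(\tau-L)^+$, uniformly over these $G$. Since $L$ is arbitrary, the Borel–Cantelli lemma shows that STEP 2 stops.

For $2^i\le n$ and $F\in B_i$, we have $\Psi_G(2^{-i})\le2^{-i}M_F^*(n)$ on $B_i$. Since $P(2^{-R}<y)\le y$, the probability of continuing beyond round $i$ is at most $C_F2^{-i}M_F^*(n)$. Round $i$, with STEP 3 if it follows, uses at most $401\,i\,2^i$ cycles. Sum over $i\le\lfloor\log_2n\rfloor$, and charge $n$ if the algorithm goes further. This gives (8).

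To prove (7), fix $R=r$ and suppose that $F\in B_i$ for all $i$, which has probability at least $1/2$. Then

$$m2^{-r}\le u\le2m2^{-r},\qquad \Psi_F(1/k)\le2^{-r-1}.$$

Consider a cycle of STEP 3 whose rank $v$ satisfies $2^{-r-1}<\Psi_F(v)\le2^{-r}$. We have $v>1/k$, so $\ell_F(v)\le km\Psi_F(1/k)\le ku/2$. Its interval therefore has length at most $1/8$. The intervals before it have expected total length at most $m\Psi_F(v)/(4u)\le1/4$. By Markov's inequality, its interval lies inside $[0,1]$ with probability at least $1/2$.

Summing over the $k$ cycles, the selected rank has density at least $\ell_F(v)/(8u)\ge2^r\ell_F(v)/(16m)$ on this range of $v$. Multiply by $2^{-r-1}\cdot\frac12$. The ranges partition $(0,1)$ as $r$ varies, so the unconditional density is at least $\ell_F(v)/(64m)$. Since $\tau\ge2^{j-1}$ at level $j$, (7) follows.

Finally, a cycle longer than $2^{j_0}\ge mn\Psi_F(1/n)$ has rank below $1/n$. Hence

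$$\delta:=E(\tau;\tau>2^{j_0})\le m\Psi_F(1/n)\le mM_F(n)/n.$$

We always have $u\ge2^{-R}$. Bounding the selection probability by the expected total length of the relevant intervals gives

$$P(J>j_0)\le\sum_{r\ge0}2^{-r-1}\min(1,2^r\delta)\le\delta\lceil\log_2n\rceil+1/n.$$

This proves (9). ■

We next construct the acceptance coin. We use Theorem 1 of Huber (2016): if $K>1$ and it is known that $Kp\le1-\varepsilon$, then a $Kp$-coin can be generated from at most $9.5K/\varepsilon$ flips of a $p$-coin on average.

List the valid inequalities in (M′) with rational $c_i\in(0,1]$ and degree $k_i\ge1$. Choose $i$ with probability $2^{-i}$. With probability $c_i/k_i$, flip the corresponding monomial; otherwise report a tail. This coin uses at most one cycle on average. By (M′), its probability $\kappa$ satisfies $0<\kappa\le1/m$ at every $F\in\mathcal F$. By (7),

$$a_j:=\kappa2^jp_j/256\le q_j/2.$$

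Huber's theorem, or thinning if $2^j\le256$, gives an $a_j$-coin from $O(2^j)$ cycles on average. One run of Algorithm 2 gives a $q_j$-coin.

Quotients of coins are treated by Nacu and Peres (2005); the following construction gives the cost we need. Repeatedly choose one of the two coins at random and flip it, until a head appears. This takes at most $2/q_j$ flips on average. The head comes from the first coin with probability $y=a_j/(a_j+q_j)\le1/3$. Huber's theorem gives a $2y$-coin from a bounded mean number of these races, and

$$\frac{a_j}{q_j}=\frac y{1-y}=\sum_{l\ge1}2^{-l}(2y)^l.$$

Choose $l$ with probability $2^{-l}$ and require $l$ heads of the $2y$-coin. This is an $a_j/q_j$-coin. On average it uses $O(1/q_j)$ runs of Algorithm 2 and $O(2^j/q_j)$ other cycles.

**Algorithm 3**

STEP 1 Run Algorithm 2 to obtain $J$. On failure, start again.

STEP 2 Flip an $a_J/q_J$-coin. On a tail, go to STEP 1.

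STEP 3 Draw cycles until one, $\omega$, has level $J$. Draw $s$ uniformly on $[0,2^J)$. If $s<\tau(\omega)$, return $(\omega,s)$. Otherwise go to STEP 1.

**Theorem 9** *Suppose that $\mathcal P(\mathcal F)$ admits an exact sampler. Then Algorithm 3 is one. For every $P$ with length law $F\in\mathcal F$ and every $n\ge2$, it satisfies*

$$E_P(N\wedge n)\le C_FM_F^*(n)\log^3n. \tag{10}$$

*Moreover, let $L_n=\min\{L:F(\tau>L)\le1/n\}$. If $N'$ is the number of cycles used by any other exact sampler on $\mathcal P(\mathcal F)$, then*

$$E_P(N\wedge n)\le C_FL_n(\log n)^3\,E_P(N'\wedge n). \tag{11}$$

*The factor in (11) is $O(\log^4n)$ if $F$ has an exponential tail, and $n^{o(1)}$ if all moments of $F$ are finite.*

**Proof.** Theorem 6 gives (C′) and (M′), so the algorithm is well defined. Call one pass through the three steps a trial. For $f\ge0$, the expected value of $f$ on the event that a trial returns is

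$$\sum_{j:\,p_j>0}q_j\cdot\frac{a_j}{q_j}\cdot\frac1{2^jp_j}\,E\Big(\int_0^\tau f(\omega,s)\,ds;\ \text{level }j\Big)=\frac{\kappa m}{256}\,\pi_P(f).$$

Thus the output is exact, and the mean number of trials is $256/(\kappa m)<\infty$.

The function $x\mapsto x\wedge n$ is subadditive, and every call of a subroutine uses fresh randomness. We may therefore bound truncated costs by multiplying mean numbers of calls by mean truncated costs per call. Given $J=j$, STEP 3 uses on average $(a_j/q_j)/p_j\le2^j/q_j$ cycles. Write $c(n)=E(N_0\wedge n)$. The mean truncated cost of one trial is at most

$$c(n)+C\sum_{j\le j_0}\big(c(n)+2^j\big)+nP(J>j_0),$$

with $C$ absolute. Since $2^{j_0}\le2mM_F(n)\le2mn$, Lemma 8 gives (10).

For (11), suppose that $k\le n$ and $d(F,G)^2\le1/k$. Apply the definition of $d$ to the singletons up to $L_n$ and to the remaining half-line. This gives

$$H(F,G)^2\le L_n/k+F(\tau>L_n)+G(\tau>L_n)\le(L_n+5)/k.$$

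If $k<L_n+5$, then $k\Psi_G(1/k)\le L_n+5$. Otherwise put $k'=\lfloor k/(L_n+5)\rfloor$. Then $H(F,G)^2\le1/k'$, and

$$k\Psi_G(1/k)\le(k/k')\,k'\Psi_G(1/k')\le2(L_n+5)M_F(n).$$

Hence $M_F^*(n)\le2(L_n+5)M_F(n)$. Combining this with (10) and Proposition 7 proves (11). ■

Two examples show how the prior information sets the cost.

First let $\mathcal F=\{F:E_F\tau^p\le B\}$ with $p>1$, the case considered by Blanchet and Meng. Jensen's inequality gives $M_F^*(n)\le(Bn)^{1/p}$. If $E_F\tau^p<B$, mix $F$ with an atom of mass $1/(2n)$ at a small multiple of $n^{1/p}$. This shows that $M_F(n)$ is at least of order $n^{1/p}$. The optimal truncated cost is therefore $n^{1/p}$ up to a factor $O(\log^3n)$ at every such $F$, including heavy-tailed ones.

Second, let $\mathcal F$ consist of all laws with a given mean, and let $F$ be non-degenerate with finite variance. Move mass $c/\sqrt n$, with $c$ small, from one support point to a lower one. Restore the mean with an extremely rare long cycle. This shows that $M_F(n)$ is at least of order $\sqrt n$. On the other hand, Algorithm 1 with $w=1/m$ satisfies

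$$P(N>n)\le P(S_1>0,\dots,S_n>0)=O(n^{-1/2}),$$

by the classical estimate for centred walks with finite variance (Feller (1971), Sections XII.7 and XVIII.5). So Algorithm 1 is optimal here up to a constant depending on $F$.

**Remark** The results of this section concern classes specified by cycle lengths, and samplers that observe whole cycles. For an arbitrary class and a heavy-tailed $F$, we do not know whether the factor $L_n$ in (11) can be removed.
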